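# QUADRATIC CONVERGENCE OF THE LARGEST BARRIER UPDATE IN A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the infeasible interior-point algorithm of Asadi, Mansouri and Zangiabadi when the barrier update parameter $\theta$ is the largest value that keeps the next iterate in the neighborhood $\|e-v\|\le 1/5$. We assume exact computations and a starting point that dominates an optimal solution. The problem may be degenerate and need not have an interior feasible point. We prove that the algorithm either stops at an optimal solution or converges Q-quadratically, without the safeguard used in earlier largest-step methods. Its iteration count is doubly logarithmic in the accuracy, up to a term that depends only on the constraint matrix. Both results also hold for the classical Newton direction in a sufficiently small logarithmic-barrier neighborhood. For the direction of Asadi et al. and small thresholds, we show that $\|e-v\|$ is, up to scale, the only member of a natural class of analytic separable proximity functions that gives quadratic convergence from every point of its neighborhood.

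2020 *Mathematics Subject Classification.* 90C51, 90C05.

*Key words and phrases.* linear optimization, infeasible interior-point method, largest step, proximity function, quadratic convergence.

## 1. Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) reduce the residuals and the duality gap together. Roos [15] designed an IIPM that uses only full Newton steps, and later variants need just one such step per iteration [11, 16]. Asadi, Mansouri and Zangiabadi [3] combined a direction of the type introduced by Zhang and Xu [20] with the proximity function $\|e-v\|$. They choose the largest update parameter $\theta$ that satisfies a sufficient condition for staying near the central path. That condition keeps $\theta$ of order $1/n$, so the convergence is linear. We ask what happens when $\theta$ is the largest value that the neighborhood itself permits.

For the classical Newton direction and its usual neighborhood, this rule is the largest-step method. Its superlinear convergence was established by McShane [12] and by Bonnans and Gonzaga [6]. Gonzaga [10] obtained Q-quadratic convergence by adding a safeguard, and explained why the usual arguments do not give this rate without one. For infeasible starts, Bonnans and Potra [7] likewise proved superlinear convergence of the method and quadratic convergence of a variant. Predictor-corrector methods converge quadratically [19], using two factorizations per iteration. To our knowledge, no largest-step method without a safeguard has been proved quadratically convergent on degenerate problems.

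In [3], the centering part of the direction is a multiple of the negative gradient of the squared proximity function. We show that this makes the safeguard unnecessary. Under the usual assumption (1) on the starting point, and in exact arithmetic, we obtain the following results.

- With the threshold $\tau=1/5$ of [3], the algorithm terminates exactly or converges Q-quadratically to a strictly complementary solution (Theorem 3.9).
- It divides the barrier parameter and the residuals by $\exp(T)$ within $O(n^{5/2}\log(n\kappa^*)+n^2\log(T+2))$ iterations. Here $\kappa^*$ is the circuit imbalance of the constraint matrix, minimized over column scalings (Theorem 3.8).
- For small thresholds, both results extend to other directions paired with a matching proximity function, including the classical Newton direction (Theorem 4.1).
- With the direction of [3], every other normalized analytic, unimodal, separable proximity function loses quadratic convergence. This happens on one fixed problem in five variables, for all small thresholds and suitable starting points in the neighborhood (Theorem 4.2).

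The closest predecessor of the second result is the bound $O(n^{7/2}\log(n\kappa^*)+n^2\log(T+2))$ of Monteiro and Tsuchiya [13] for the feasible predictor-corrector method. Layered least squares steps and their refinements remove the dependence on the accuracy altogether [2, 8, 17], and a recent preprint announces a strongly polynomial algorithm for LO [21]. Our results concern what plain full Newton steps achieve.

We use several known ideas. The separation into large and small variables is standard in local analysis [6, 10]. The description of the path by circuits in Section 3.3 adapts ideas from [1, 2, 9] to the perturbed problems. Charging short steps to a potential is a familiar device; see, for example, [18].

Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats other proximity functions, and Section 5 concludes.

Products, quotients, roots and inequalities of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean norm and $e$ for the vector of ones. Given a partition $(B,N)$ of $\{1,\dots,n\}$, the vector $(a_B,a'_N)$ agrees with $a$ on $B$ and with $a'$ on $N$.

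### 1.1. The LO problem and its central path

Let $A\in\mathbb R^{m\times n}$ have rank $m$, where $1\le m<n$. We consider

$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

If both problems are strictly feasible, then for each $\mu>0$ exactly one feasible triple satisfies $xs=\mu e$. These $\mu$-centers form the central path. For $x,s>0$ we put

$$v=\sqrt{xs/\mu},\qquad \eta=e-v,\qquad \delta=\delta(x,s;\mu)=\|\eta\|.$$

## 2. Infeasible full-Newton step IPM with the largest update

### 2.1. The perturbed problems

Throughout, we assume that there is an optimal solution $(x^*,y^*,s^*)$ and that the starting point $(x^0,0,s^0)$, with $x^0,s^0>0$, satisfies

$$x^0s^0=\mu^0e,\qquad x^*\le x^0,\qquad s^*\le s^0. \tag{1}$$

This includes the usual choice $x^0=s^0=\zeta e$ with $\zeta\ge\|x^*+s^*\|_\infty$. Let $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. For $0<\nu\le1$, the problems $(P_\nu)$ and $(D_\nu)$ arise by replacing $b$ with $b-\nu r_b^0$ and $c$ with $c-\nu r_c^0$. We always take $\mu=\nu\mu^0$. The vectors

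$$\bar x=x^*+\nu(x^0-x^*),\qquad \bar s=s^*+\nu(s^0-s^*)$$

give strictly feasible solutions of these problems, so their $\mu$-centers exist.

We call a strictly feasible solution of $(P_\nu)$ and $(D_\nu)$ a *$\nu$-point* if $\frac45e\le v\le\frac65e$. These bounds hold whenever $\delta\le1/5$.

**Lemma 2.1.** *One has $\bar x\bar s\le\mu e$, and every $\nu$-point satisfies $\bar s^Tx+\bar x^Ts\le3n\mu$.*

*Proof.* If $s_i^*=0$, then $\bar s_i=\nu s_i^0$ and $\bar x_i\le x_i^0$, so $\bar x_i\bar s_i\le\mu$. The case $x_i^*=0$ is symmetric. Since $x-\bar x\in\ker A$ and $s-\bar s\in\operatorname{range}A^T$, we get

$$\bar s^Tx+\bar x^Ts=x^Ts+\bar x^T\bar s\le\tfrac{36}{25}n\mu+n\mu.\qquad\square$$

### 2.2. The search directions

Let $\theta\in[0,1]$ and $\gamma=1-\theta$. The direction of [3] solves

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\gamma\mu v-xs. \tag{2}$$

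The full step gives $(x^+,y^+,s^+)=(x,y,s)+(\Delta x,\Delta y,\Delta s)$, with $\nu^+=\gamma\nu$ and $\mu^+=\gamma\mu$. We write $v^+$ and $\delta^+$ for the new values of $v$ and $\delta$. The first two equations of (2) say that

$$\Delta x+\theta\nu(x^0-x^*)\in\ker A,\qquad \Delta s+\theta\nu(s^0-s^*)\in\operatorname{range}A^T. \tag{3}$$

In terms of $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$, the third equation reads

$$d_x+d_s=\gamma e-v=\gamma\eta-\theta v. \tag{4}$$

Let $\bar A=A\operatorname{diag}(x/v)$, let $P$ be the orthogonal projector onto $\ker\bar A$, and let $Q=I-P$. For $\theta=0$, the scaled direction is $(P\eta,Q\eta)$. Denote the scaled direction for $\theta=1$ by $(-w,-u)$, so that $u+w=v$. The solution of (2) is affine in $\theta$, and hence

$$d_x=\gamma P\eta-\theta w,\qquad d_s=\gamma Q\eta-\theta u.$$

For the analysis only, fix any partition $(B,N)$ and define

$$r=(w_B,u_N),\qquad f=((P\eta)_B,(Q\eta)_N),\qquad z=((Q\eta)_B,(P\eta)_N).$$

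Then

$$f+z=\eta,\qquad f^Tz=(P\eta)^TQ\eta=0. \tag{5}$$

For $\gamma>0$, put

$$\rho=\frac{\theta}{\gamma}\,r,\qquad \beta=z+\rho,\qquad \alpha=\gamma(f-\rho)=\gamma(\eta-\beta). \tag{6}$$

On $B$ we have $v+d_x=v+\alpha$ and $v+d_s=\gamma(v+\beta)$. On $N$ the same holds with $d_x$ and $d_s$ exchanged. Thus the vectors $p=(x_B,s_N)$ and $q=(s_B,x_N)/\mu$, whose product is $v^2$, satisfy

$$p^+=p\,\frac{v+\alpha}{v},\qquad q^+=q\,\frac{v+\beta}{v},\qquad (v^+)^2=(v+\alpha)(v+\beta). \tag{7}$$

### 2.3. Description of the algorithm

Until Section 4, let $\tau=1/5$. Call $\theta\in[0,1)$ *admissible* if $x^+,s^+>0$ and $\delta^+\le\tau$. Lemma 3.1 below shows that $\theta=0$ is admissible and gives $\delta^+<\tau$. So small positive values are admissible too.

---

**Figure 1: The algorithm**

**Input:** accuracy $\varepsilon>0$; threshold $\tau$; starting point satisfying (1).

1. Set $(x,y,s):=(x^0,0,s^0)$, $\mu:=\mu^0$ and $\nu:=1$.
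2. While $\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}\ge\varepsilon$:
   - let $\theta$ be the supremum of the admissible values;
   - take the full step defined by (2);
   - multiply $\mu$ and $\nu$ by $1-\theta$;
   - stop if $\theta=1$.

---

Admissible values satisfy $\frac{16}{25}\mu^+e\le x^+s^+\le\frac{36}{25}\mu^+e$. If their supremum is $1$, passing to the limit shows that the step yields an optimal solution. Otherwise the supremum is itself admissible, and maximality forces

$$\delta^+=\tau. \tag{8}$$

An iteration needs one factorization, two right-hand sides, and the solution of a scalar equation, which we assume to be exact. Section 3 uses maximality only through (8). Any admissible root of (8) may therefore replace the largest one.

## 3. Analysis of the algorithm

### 3.1. The effect of a step on the proximity function

The next lemma is the key estimate. Apart from the term $\|\rho\|$, it shows that a step cannot increase $\delta$, however close $\theta$ is to $1$.

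**Lemma 3.1.** *Let $\delta\le1/5$, $0<\gamma\le1$ and $\|\rho\|\le1/20$. Then $x^+,s^+>0$ and*

$$(\delta^+)^2\le\delta^2-\tfrac23\left(\gamma\|f\|^2+\|z\|^2\right)+\|\rho\|.$$

*Proof.* Put

$$a=v+\alpha=e-(z+\theta f+\gamma\rho),\qquad a'=v+\beta=e-(f-\rho).$$

By (5), both $\|z+\theta f\|$ and $\|f\|$ are at most $\delta$. Hence $a,a'\ge\frac34e$, and (7) gives positivity. We now use the identity

$$\left(1-\sqrt{a_ia_i'}\right)^2=(1-a_i)(1-a_i')+\left(\sqrt{a_i}-\sqrt{a_i'}\right)^2.$$

Its last term is at most $(a_i-a_i')^2/3$. Therefore

$$(\delta^+)^2\le(z+\theta f+\gamma\rho)^T(f-\rho)+\tfrac13\|z-\gamma f+(1+\gamma)\rho\|^2.$$

By (5), the inner product equals

$$\theta\|f\|^2+\rho^T\big((\gamma-\theta)f-z\big)-\gamma\|\rho\|^2\le\theta\|f\|^2+\delta\|\rho\|.$$

The squared norm is at most $\|z\|^2+\gamma^2\|f\|^2+4\delta\|\rho\|+4\|\rho\|^2$. It follows that

$$(\delta^+)^2\le\left(1-\tfrac23\gamma\right)\|f\|^2+\tfrac13\|z\|^2+\left(\tfrac73\delta+\tfrac43\|\rho\|\right)\|\rho\|.$$

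The last bracket is at most $8/15$, and $\delta^2=\|f\|^2+\|z\|^2$. $\square$

**Corollary 3.2.** *For every partition, each step of the algorithm with $\theta<1$ satisfies*

$$\gamma\le7\sqrt{\|r\|},\qquad \gamma\|z\|^2\le\tfrac32\|r\|.$$

*Proof.* Recall that $\|\rho\|\le\|r\|/\gamma$. If the first inequality fails, then $\|\rho\|<\gamma/49$. Lemma 3.1 then gives

$$(\delta^+)^2\le\tfrac1{25}\left(1-\tfrac23\gamma\right)+\tfrac{\gamma}{49}<\tfrac1{25}.$$

If the second fails, then $\|\rho\|<\frac23\|z\|^2<\frac1{20}$, and Lemma 3.1 gives $\delta^+<\delta$. Both conclusions contradict (8). $\square$

### 3.2. Counting the short steps

Corollary 3.2 is useful when $r$ is small. For the remaining iterations we need an auxiliary count. Call a step *short* if $\theta\le1/(5\sqrt n)$.

**Lemma 3.3.** *A short step satisfies $d_x^Td_s\le-1/25$. Every other step satisfies $d_x^Td_s\le n\theta^2$.*

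*Proof.* By (4), $\|d_x+d_s\|=\|\eta-\theta e\|\le\frac15+\theta\sqrt n$. The second claim follows from $4d_x^Td_s\le\|d_x+d_s\|^2$.

Now let the step be short. Equation (4) gives $(v^+)^2=v+d_xd_s/\gamma$. From (8) and $v^+\ge\frac45e$ we get $\|e-(v^+)^2\|\ge\frac9{25}$. Hence $\|d_xd_s\|\ge\frac4{25}\gamma\ge\frac{16}{125}$, and

$$2d_x^Td_s\le\|d_x+d_s\|^2-2\|d_xd_s\|\le\tfrac4{25}-\tfrac{32}{125}<-\tfrac2{25}.\qquad\square$$

We measure progress by $t=\log(1/\nu)$.

**Lemma 3.4.** *At most $15\sqrt n(L+1)+1$ iterates have their value of $t$ in a given interval of length $L$.*

*Proof.* Define

$$\Phi=\frac{(s^0-s^*)^Tx+(x^0-x^*)^Ts}{\mu^0}.$$

By (1) and Lemma 2.1, $0\le\Phi\le3n$. The two vectors in (3) are orthogonal. Dividing their inner product by $\theta\mu$ gives

$$\Phi^+-\Phi=-\frac{d_x^Td_s}{\theta}-\frac{\theta\nu}{\mu^0}(x^0-x^*)^T(s^0-s^*)\ge-\frac{d_x^Td_s}{\theta}-n\theta.$$

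By Lemma 3.3, this is at least $\sqrt n/5-n\theta$ for a short step and at least $-2n\theta$ otherwise.

The steps joining the iterates in the given interval satisfy $\sum\theta\le L$. If $S$ of them are short, then $S\sqrt n/5\le3n+2nL$. At most $5\sqrt nL$ of them are not short. Adding the two counts proves the lemma. $\square$

### 3.3. Upper bound for $\|r\|$

A nonzero vector of $\ker A$ is *elementary* if its support is inclusion-minimal. The circuit imbalance [8] is

$$\kappa=\kappa(A)=\max\{|g_i/g_j|: g\text{ elementary},\ g_j\ne0\}.$$

Let $\kappa^*$ be the infimum of $\kappa(AW)$ over positive diagonal matrices $W$. We recall two classical facts.

**Lemma 3.5** ([14] and [5]).

(i) *Every $a\in\ker A$ is a sum of at most $n$ elementary vectors $g$, each satisfying $g_ja_j>0$ whenever $g_j\ne0$.*

(ii) *For every positive diagonal $W$ and every $b'\in\mathbb R^m$, the vector $W^2A^T(AW^2A^T)^{-1}b'$ is a convex combination of the basic solutions of $Ax=b'$, with no sign restriction on these solutions.*

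Apply (ii) with $W=\operatorname{diag}(x/v)$ and with $b'$ the $j$th column of $A$. The basic solutions then have entries of absolute value at most $\kappa$, and the vector in (ii) is the $j$th column of $WQW^{-1}$. Since $Q$ is symmetric, every $\nu$-point satisfies

$$|Q_{ij}|\le\tfrac32\kappa\min\{x_i/x_j,\ x_j/x_i\}. \tag{9}$$

We next approximate all $\nu$-points by one function of $\nu$. With the convention $\mu/0=\infty$, put

$$\ell_j=\max\{x_j^*,\ \nu x_j^0\},\qquad h_j=\min\{x_j^0,\ \mu/s_j^*\}.$$

By (1) and Lemma 2.1,

$$\bar x/2\le\ell\le\bar x\le\mu/\bar s\le h\le2\mu/\bar s. \tag{10}$$

For elementary vectors $g$, define

$$\operatorname{cap}(g)=\min\big(\{\ell_j:g_j<0\}\cup\{h_j:g_j>0\}\big),\qquad \xi_i=\max\big(\{\ell_i\}\cup\{\operatorname{cap}(g):g_i>0\}\big).$$

Then $\ell\le\xi\le h$. Let $K=4n^2\kappa$.

**Lemma 3.6.** *Every $\nu$-point satisfies $\xi/K\le x\le K\xi$.*

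*Proof.* Decompose $x-\bar x$ by Lemma 3.5(i), and let $g$ be a summand with $g_i>0$. If $g_j<0$, then $|g_j|\le\bar x_j\le2\ell_j$. If $g_j>0$, then $g_j\le x_j\le3nh_j$, by Lemma 2.1 and (10). Using the index $j$ that attains $\operatorname{cap}(g)$, we get $g_i\le3n\kappa\operatorname{cap}(g)$. Hence

$$x_i\le(2+3n^2\kappa)\xi_i\le K\xi_i.$$

Conversely, take any elementary $g$ with $g_i>0$, scaled so that $\|g\|_\infty=\operatorname{cap}(g)$. Then $g_i\ge\operatorname{cap}(g)/\kappa$. Since $g^Ts=g^T\bar s$,

$$g_is_i\le\sum_{g_j>0}g_j\bar s_j+\sum_{g_j<0}|g_j|s_j\le h^T\bar s+\ell^Ts\le5n\mu.$$

Also $\ell_is_i\le3n\mu$. Thus $\xi_is_i\le5n\kappa\mu$. As $x_is_i\ge\frac{16}{25}\mu$, we conclude that $\xi_i\le8n\kappa x_i\le Kx_i$. $\square$

As a function of $\nu$, each $\xi_i$ is built by maxima and minima from constants and linear functions. The constants are the $x_j^0$ and the positive $x_j^*$. The slopes are the $x_j^0$ and the finite $\mu^0/s_j^*$. By complementarity there are at most $3n$ constants and slopes in total. So there are at most $9n^2/4$ ratios of a constant to a slope.

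These ratios cut $(0,1]$ into at most $3n^2$ intervals, which we call *pieces*. On a piece, the order of the constants and linear functions does not change, so each $\xi_i$ equals one of them. We associate with the piece the partition

$$B=\{i:\xi_i\text{ is constant}\},\qquad N=\{i:\xi_i\text{ is proportional to }\nu\}.$$

**Lemma 3.7.** *Let $\nu>0$ lie in a piece with endpoints $\nu_-<\nu_+$, and put $\sigma=\max\{\nu/\nu_+,\ \nu_-/\nu\}$. With the partition of this piece, every $\nu$-point satisfies*

$$\|r\|\le2K^4\sigma.$$

*Proof.* Let $i\in B$ and $j\in N$. Then $\xi_j/\xi_i=\nu/\nu'$ for a ratio $\nu'$ outside $(\nu_-,\nu_+)$. Hence one of $\xi_j/\xi_i$ and $\xi_i/\xi_j$ is at most $\sigma$. By (9) and Lemma 3.6,

$$|P_{ij}|=|Q_{ij}|\le\tfrac32\kappa K^2\sigma. \tag{11}$$

Define the nonnegative vectors

$$\hat x=\frac{vx^*}{x},\qquad \tilde x=\frac{\nu v(x^0-x^*)}{x},\qquad \hat s=\frac{vs^*}{s},\qquad \tilde s=\frac{\nu v(s^0-s^*)}{s}.$$

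The step with $\theta=1$ leads to $(xu/v,\ sw/v)$, which satisfies the equality constraints of $(P)$ and $(D)$. So $Qu=Q\hat x$ and $Pw=P\hat s$. From (3) we get $Qw=Q\tilde x$ and $Pu=P\tilde s$. Therefore

$$u=Q\hat x+P\tilde s,\qquad w=Q\tilde x+P\hat s. \tag{12}$$

By Lemma 3.6 and $v/s=x/(\mu v)$, the numbers $\hat x_i,\tilde x_i,\hat s_i,\tilde s_i$ are at most $2K$ times, respectively,

$$\frac{x_i^*}{\xi_i},\qquad \frac{\nu x_i^0}{\xi_i},\qquad \frac{\xi_is_i^*}{\mu},\qquad \frac{\xi_i}{x_i^0}.$$

Since $\ell\le\xi\le h$, these quotients are at most $1$ on the whole piece. Any of them that is proportional to $\nu$ or to $1/\nu$ is therefore at most $\sigma$. This applies to the first and fourth when $i\in N$, and to the second and third when $i\in B$.

Thus all entries of the four vectors are at most $2K$, and those of $\hat x_N,\tilde s_N,\tilde x_B,\hat s_B$ are at most $2K\sigma$. By (11) and (12), each entry of $u_N$ and $w_B$ is a sum of $2n$ terms of absolute value at most $3\kappa K^3\sigma$. Hence $\|r\|\le6n^{3/2}\kappa K^3\sigma\le2K^4\sigma$. $\square$

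### 3.4. The iteration bound

**Theorem 3.8.** *Assume (1), and suppose that*

$$T=\log\frac{\max\{2n\mu^0,\ \|r_b^0\|,\ \|r_c^0\|\}}{\varepsilon}\ge0.$$

*Then the algorithm stops after*

$$O\left(n^{5/2}\log(n\kappa^*)+n^2\log(T+2)\right)$$

*iterations, with an absolute implied constant. The number of iterations is also at most $15\sqrt n(T+1)+1$.*

*Proof.* The residuals are $\nu r_b^0$ and $\nu r_c^0$, and $x^Ts\le2n\mu$. So iterations start only at points with $t\le T$. The last claim follows from Lemma 3.4.

Let $[t_1,t_2]$ be the part of a piece that lies in $[0,T]$, written in the variable $t$. For an iterate in this interval, put $d=\min\{t-t_1,\ t_2-t\}$. Corollary 3.2 and Lemma 3.7 give

$$\gamma\le10K^2\exp(-d/2).$$

Let $\Lambda=4\log(10K^2)$. By Lemma 3.4, only $O(\sqrt n\Lambda)$ iterates in the interval have $d\le\Lambda$. If $d>\Lambda$, the step either terminates the algorithm or increases $t$ by at least $d/4$. In the first half of the interval, this multiplies $t-t_1$ by at least $5/4$. In the second half, it multiplies $t_2-t$ by at most $3/4$. So there are $O(\log(T+2))$ such iterates. Summing over at most $3n^2$ pieces proves the bound with $\kappa$ in place of $\kappa^*$.

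Finally, replace $(A,c,x,s)$ by $(AW,Wc,W^{-1}x,Ws)$, where $W$ is positive diagonal. This preserves (1), $v$, $d_x$ and $d_s$, and hence the sequence of values of $\nu$. The count of iterates with $t\le T$ therefore holds with $\kappa(AW)$ for every $W$. $\square$

### 3.5. Quadratic convergence

The first inequality of Corollary 3.2 gives convergence of order $3/2$. The second gives order $2$, provided $z$ stays away from zero. We prove that it does, which yields our main result.

**Theorem 3.9.** *Assume (1). Run the algorithm without the accuracy test, from the point in Figure 1 or from any $\nu$-point with $\delta\le1/5$. Then either it reaches an optimal solution in finitely many steps, or*

$$\nu_{k+1}=O(\nu_k^2)$$

*and $(x^k,s^k)$ converges Q-quadratically to a strictly complementary optimal solution. The implied constant may depend on the problem and on the run.*

*Proof.* Suppose the run is infinite. By Lemma 3.4, $\nu_k\to0$. We use the partition of the piece with $\nu_-=0$. Letting $\nu\to0$ in $\ell\le\xi\le h$ shows that $x_N^*=0$ and $s_B^*=0$. By Lemma 3.6, the vectors $p^k$ and $q^k$ of Section 2.2 stay in a compact subset of the open positive orthant. By Lemma 3.7, $\|r^k\|=O(\nu_k)$.

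*Step 1: $p^k$ converges.* Corollary 3.2 gives $\gamma_k=O(\sqrt{\nu_k})$. Hence $\nu_k$ decays at least geometrically, and $\Gamma_k=\sum_{j\ge k}\gamma_j$ is finite, positive and tends to zero. By (7), $\beta^k=v^k(q^{k+1}/q^k-e)$ is bounded. By (6) and (7),

$$p^{k+1}-p^k=\gamma_k\,\frac{p^k(\eta^k-\beta^k)}{v^k}. \tag{13}$$

So $p^k$ converges to some $p^\infty>0$, and $\|p^\infty-p^k\|=O(\Gamma_k)$.

*Step 2: $q^k$ lies in a fixed affine space.* Let

$$\mathcal M=\{(g'_B,g_N): g'\in\operatorname{range}A^T,\ g\in\ker A\}.$$

Since $\bar s_B=\nu s_B^0$ and $\bar x_N=\nu x_N^0$, every $q^k$ lies in $\mathcal Q=(s_B^0,x_N^0)/\mu^0+\mathcal M$.

Fix $g'\in\operatorname{range}A^T$ and $g\in\ker A$. Then $xg'/v\in\operatorname{range}\bar A^T$ and $sg/v\in\ker\bar A$, so

$$(P\eta)^T(xg'/v)=0,\qquad (Q\eta)^T(sg/v)=0.$$

Adding these equations and using $x_N,s_B=O(\nu)$, we obtain

$$(f^kp^k/v^k)^Ta=O(\nu_k)\qquad\text{for each fixed }a\in\mathcal M. \tag{14}$$

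*Step 3: $\liminf\|z^k\|>0$.* Write $\delta^2$ as $G(p,q)=\|e-\sqrt{pq}\|^2$. This function is strictly convex in $q>0$, and

$$\nabla_qG=-\eta p/v,\qquad \nabla_pG=-\eta q/v. \tag{15}$$

By (8), $G(p^k,q^k)=\tau^2$ after the first iteration.

Suppose that $z^k\to0$ along a subsequence. We may assume that $q^k\to q^\infty$ along it. Let $v^\infty$ and $\eta^\infty$ correspond to $(p^\infty,q^\infty)$, and note that $\eta^\infty\ne0$. Along the subsequence, $f^k=\eta^k-z^k\to\eta^\infty$. By (14) and (15), $\nabla_qG(p^\infty,q^\infty)$ is orthogonal to $\mathcal M$. Strict convexity now gives

$$G(p^\infty,q)\ge\tau^2\quad\text{for all positive }q\in\mathcal Q,\quad\text{with equality only at }q^\infty. \tag{16}$$

Every accumulation point of $(q^k)$ attains equality in (16). Hence the whole sequence converges to $q^\infty$, and so $\beta^k\to0$. Summing (13) from $k$ onward yields

$$p^\infty-p^k=\Gamma_k\left(\frac{p^\infty\eta^\infty}{v^\infty}+o(1)\right).$$

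By (15) and the mean value theorem,

$$G(p^\infty,q^k)=G(p^k,q^k)-\Gamma_k\left(\|\eta^\infty\|^2+o(1)\right)<\tau^2$$

for large $k$. This contradicts (16).

*Step 4: the rate.* By Step 3 and Corollary 3.2, $\gamma_k=O(\|r^k\|)=O(\nu_k)$. Thus $\nu_{k+1}=O(\nu_k^2)$ and $\Gamma_k=O(\nu_k)$. The iterates converge to $x^\infty=(p_B^\infty,0_N)$ and $s^\infty=(0_B,p_N^\infty)$, which are feasible and strictly complementary. The error in $(x_B,s_N)$ is $O(\nu_k)$, and the error in $(s_B,x_N)$ is $\Theta(\nu_k)$. So the total error is $\Theta(\nu_k)$, and it converges Q-quadratically. $\square$

## 4. Other proximity functions

### 4.1. Proximity functions that match the direction

We use the language of kernel functions [4]. Let $\psi\in C^3(0,\infty)$ satisfy

$$\psi(1)=\psi'(1)=0,\qquad \psi''>0,\qquad \lambda:=\psi''(1)<4. \tag{17}$$

Redefine

$$\delta^2=2\sum_{i=1}^n\psi(v_i),\qquad \eta=-\psi'(v),$$

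and replace the third equation of (2) by $d_x+d_s=\gamma\eta-\theta v$.

The kernel $\psi(t)=(t-1)^2/2$ gives the method studied above. The kernel $\psi(t)=(t^2-1)/2-\log t$ gives the classical Newton direction with the logarithmic-barrier proximity:

$$s\Delta x+x\Delta s=\mu^+e-xs,\qquad \delta^2=\sum_{i=1}^n\left(\frac{x_is_i}{\mu}-1-\log\frac{x_is_i}{\mu}\right).$$

**Theorem 4.1.** *Assume (1) and (17). There is $\tau_0>0$, depending only on $\psi$, such that the following hold for each $\tau\in(0,\tau_0]$. The conclusion of Theorem 3.9 holds from every $\nu$-point with $\delta\le\tau$. The bounds of Theorem 3.8 hold up to factors depending only on $\psi$ and $\tau$.*

*Proof.* In this proof, the constants in $O(\cdot)$ depend only on $\psi$. For small $\tau$, the inequality $\delta\le\tau$ implies

$$\|e-v\|=(1+O(\tau))\,\delta/\sqrt\lambda,\qquad \|\eta\|=(1+O(\tau))\sqrt\lambda\,\delta.$$

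In particular, the iterates are $\nu$-points, and (8) holds as before. Relations (5)–(7) are valid for any $\eta$, and Section 3.3 does not involve $\eta$. It remains to replace Lemmas 3.1 and 3.3 and to check the properties of $G$.

The function $(a,a')\mapsto2\psi(\sqrt{aa'})$ has gradient $-(\eta_i,\eta_i)$ at $(v_i,v_i)$. All entries of its Hessian at $(1,1)$ equal $\lambda/2$. If $\|\rho\|\le\tau$, then $\|\alpha\|,\|\beta\|=O(\tau)$. The new iterate is then positive, and Taylor's formula gives

$$(\delta^+)^2\le\delta^2-\eta^T(\alpha+\beta)+\tfrac\lambda4\|\alpha+\beta\|^2+O(\tau)\left(\|\alpha\|^2+\|\beta\|^2\right).$$

By (5) and (6), the right-hand side is at most

$$\delta^2-\left(1-\tfrac\lambda4-O(\tau)\right)\left(\gamma\|f\|^2+\|z\|^2\right)+O(\tau)\|\rho\|.$$

For small $\tau$, this proves Lemma 3.1 for $\delta,\|\rho\|\le\tau$, with $C_1=(4-\lambda)/8$ in place of $2/3$. Since $\|\eta\|^2\ge\lambda\delta^2/2$, we get $\delta^+<\tau$ whenever

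$$\|\rho\|<\tfrac12C_1\lambda\tau^2\gamma\qquad\text{or}\qquad\|\rho\|<C_1\|z\|^2.$$

Corollary 3.2 follows with other constants.

Next, $(v^+)^2=v^2+v\eta+d_xd_s/\gamma$. Using (8), we have

$$\|e-(v^+)^2\|=(2+O(\tau))\frac{\tau}{\sqrt\lambda},\qquad \|e-v^2-v\eta\|\le(|2-\lambda|+O(\tau))\frac{\tau}{\sqrt\lambda}.$$

Because $|2-\lambda|<2$, it follows that $\|d_xd_s\|\ge C_2\gamma\tau$ for some $C_2=C_2(\psi)>0$. Now call a step short if $\theta\le\tau/\sqrt n$. A short step has $\|d_x+d_s\|=O(\tau)$, so $d_x^Td_s\le-C_2\tau/2$ for small $\tau$. Every other step has $d_x^Td_s\le O(n\theta^2)$. This replaces Lemma 3.3, and Lemma 3.4 follows with other constants.

Finally, (15) holds for $G=\delta^2$. The function $t\mapsto\psi(\sqrt t)$ is strictly convex on an open interval $J$ containing $1$. For small $\tau$, the convex set $\{q:p^\infty q\in J^n\}$ contains all accumulation points of $(q^k)$ and all but finitely many of its terms. Step 3 of Theorem 3.9 applies with (16) restricted to this set. $\square$

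### 4.2. Proximity functions that do not match the direction

We return to the direction (2), with $\eta=e-v$, and change only the test for admissibility. Let $\varphi$ be real analytic on $(0,\infty)$, decreasing on $(0,1]$ and increasing on $[1,\infty)$. Normalize it by $\varphi(1)=0$ and $\varphi''(1)=2$, and put $\delta_\varphi^2=\sum_i\varphi(v_i)$. This class includes $\|e-v\|$, the classical measure $\frac12\|e-v^2\|$, and the measure $\frac12\|v-v^{-1}\|$ of [15].

Consider the problem

$$\min\left\{\tfrac12x_5:\ x_1+x_2+x_3=3,\ \ x_4-x_5=\tfrac12,\ \ x\ge0\right\}. \tag{18}$$

Assumption (1) holds with $x^0=s^0=e$, $x^*=(1,1,1,\frac12,0)$ and $s^*=(0,0,0,0,\frac12)$.

**Theorem 4.2.** *Let $\varphi$ be as above and not identically $(1-t)^2$. For every sufficiently small $\tau>0$, problem (18) has a $\nu$-point with $\delta_\varphi\le\tau$ from which the algorithm with direction (2) and proximity $\delta_\varphi$, run without the accuracy test, satisfies*

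$$\log(1/\nu_k)=\Theta(k^2).$$

*In particular, the convergence is not of any order greater than one.*

*Proof.* System (2) splits into the blocks $\{1,2,3\}$ and $\{4,5\}$. Write $\delta_\varphi^2=\Psi_1+\Psi_2$ accordingly.

*The first block.* Here $v\in\mathbb R^3$, and every positive $v$ is realized by $x=3v^2/\|v\|^2$ and $s=\mu\|v\|^2e/3$. The primal residual vanishes, the dual residual lies in the row space, and $Q=vv^T/\|v\|^2$. With $\omega=e^Tv/\|v\|^2$, we obtain

$$v^+=H(v,\gamma):=\sqrt{\omega v\big(v+\gamma(e-\omega v)\big)}.$$

Let $t(a)$ be the analytic solution of $t(1-t)=a$ with $t(0)=1$, and put $F(a)=t(a)\varphi'(t(a))$. The identity $F(a)=-2a$ would force $\varphi(t)=(1-t)^2$. Hence

$$F(a)=-2a+F_ja^j+O(a^{j+1})\qquad\text{for some }j\ge2,\ F_j\ne0.$$

Put $\bar v=(t(a),t(a),t(-2a))$ and $\bar\eta=e-\bar v$. Then $\omega(\bar v)=1$ and $\Psi_1(\bar v)=6a^2+O(a^3)$. Choose a small $a>0$ with $\Psi_1(\bar v)=\tau^2$, and define

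$$M=\tfrac12\bar v^T\varphi'(\bar v),\qquad E=-\tfrac12\bar\eta^T\varphi'(\bar v),\qquad E'=\frac{M\|\bar\eta\|^2}{2E\|\bar v\|^2}.$$

We have $2M=F_j(2+(-2)^j)a^j+O(a^{j+1})$ and $E=\tau^2(1+O(\tau))$. So for small $\tau$, which we now fix,

$$M\ne0,\qquad E>0,\qquad |E'|\le\tfrac1{40}.$$

Let $\chi(v)=(M/E)\log\omega(v)$. Since $H(v,0)=\sqrt\omega\,v$, we have $\chi(H(v,0))=\chi(v)/2$, and

$$\Psi_1(H(v,0))-\Psi_1(v)=(E+o(1))\chi(v)\qquad\text{as }v\to\bar v.$$

Moreover $\partial_\gamma H(\bar v,0)=\bar\eta/2$. The derivative of $(\Psi_1,\chi)$ at $\bar v$ in this direction is $(-E,E')$. Hence, for $v$ in a neighborhood $U$ of $\bar v$ and for small $\gamma\ge0$,

$$|\Psi_1^+-\Psi_1-E(\chi-\gamma)|\le\tfrac{E}{10}(|\chi|+\gamma),\qquad |\chi^+-\tfrac12\chi|\le\tfrac{\gamma}{20}. \tag{19}$$

The derivative of $(\Psi_1,\chi)$ in the direction $\bar v$ is $(2M,-M/E)$. The two derivatives have determinant $M(2E'-1)\ne0$. So there are points arbitrarily close to $\bar v$ with $\Psi_1=\tau^2$ and $\chi>0$.

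*The second block.* Apply Section 3.3 to this block alone. For small $\nu$, its partition is $B=\{4\}$, $N=\{5\}$, and $Q=\operatorname{diag}(1,0)+O(\nu)$. Thus $f=O(\nu)$, and Lemma 3.7 gives $r=O(\nu)$. When $\nu/\gamma$ is small, (7) shows that the new iterate is positive and that $(v^+)^2=v+O(\nu/\gamma)$. Writing $\delta_2$ for $\|e-v\|$ on this block, we get

$$\delta_2^+\le0.6\,\delta_2+C\nu/\gamma \tag{20}$$

for a constant $C$. Also $0\le\Psi_2\le2\delta_2^2$ when $\delta_2$ is small.

*The run.* Start the first block very close to $\bar v$, with $\Psi_1=\tau^2$ and $\chi=\chi_0>0$. Take $\nu=\chi_0^2$ and start the second block at its center. We claim that at every iterate the first block stays in $U$ and

$$\Psi_1+\Psi_2=\tau^2,\qquad 0<\chi\le\chi_0,\qquad \delta_2^2\le\frac{E\chi}{20},\qquad \nu\le\chi^2. \tag{21}$$

Assume this at the current iterate. If $0<\gamma\le\chi/2$, then (19) gives

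$$\Psi_1^+\ge\tau^2+E\chi(-0.1+0.5-0.15)>\tau^2,$$

so the step is not admissible. If $\chi/2\le\gamma\le2\chi$, the new iterate is positive. For small $\chi_0$, (20) then gives

$$(\delta_2^+)^2\le\left(0.6\sqrt{E\chi/20}+2C\chi\right)^2\le0.4\,\frac{E\chi}{20}.$$

For $\gamma=2\chi$, this and (19) give $\Psi_1^++\Psi_2^+\le\tau^2+E\chi(-1+0.3+0.04)<\tau^2$.

The algorithm therefore selects $\gamma\in[\chi/2,2\chi]$, and $\Psi_1^++\Psi_2^+=\tau^2$ by maximality. By (19),

$$0.4\chi\le\chi^+\le0.6\chi.$$

For small $\chi_0$ we also have $\nu^+\le2\chi^3\le(\chi^+)^2$. So (21) is preserved. The first block moves by $O(\chi)$ in each step, hence by $O(\chi_0)$ in total, and it remains in $U$. This proves the claim.

Consequently $\frac12\chi_0(0.4)^k\le\gamma_k\le2\chi_0(0.6)^k$. Summing the logarithms proves the theorem. $\square$

Testing the step $\theta=1$ for optimality would not rescue this example. If that step were optimal, then $u+w=v$ would force $x_4=s_5=\frac12$. Feasibility would give $x_5=\nu/2$, and so $v_5=\frac12$, which lies outside the neighborhood.

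## 5. Conclusions

Under assumption (1), taking the largest admissible $\theta$ turns the method of [3] into a Q-quadratically convergent algorithm. It uses one full Newton step per iteration and no safeguard, and its iteration bound is doubly logarithmic in the accuracy. These properties come from pairing the direction with the proximity function of the same kernel. In particular, the classical largest-step method acquires them when its neighborhood is replaced by a sufficiently small logarithmic-barrier neighborhood.

Two questions remain open. Our proof gives no explicit constant in the quadratic rate; the uniform estimate in Corollary 3.2 yields only order $3/2$. Also, Theorem 4.2 uses a chosen point of the neighborhood, and we have not shown that the same failure occurs from the centered starting point of Figure 1.
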